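# Full-Information $H_\infty$ Control with Even Convex Doubling Costs: One Predictive Controller Is Optimal up to a Polynomial in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside the quadratic case, explicit $H_\infty$ controllers are known mainly for costs that have been matched to one another, and the general problem calls for min–max dynamic programming. We show that a small change to nominal model predictive control solves the full-information problem up to a factor polynomial in the state dimension $n$. The plant is linear and may be time-varying and underactuated. The cost $\ell$ on state and input is even, convex and doubling, in the sense that $\ell(tz)\le t^a\ell(z)$ for $t\ge1$. The controller solves one disturbance-free convex program per step, treating the largest cost it has ever planned for each future stage as already paid. It is told neither the disturbance cost nor the target level. For every even convex disturbance cost and every horizon, its $H_\infty$ level is at most $256\,a\,n^{7/2}$ times the optimum. This holds even against a clairvoyant controller that learns the whole disturbance at its onset, and against that benchmark a factor $n/14$ is unavoidable. Symmetric polytopic hard constraints are covered at the price of a logarithmic overshoot, which a two-state example shows to be necessary.

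## I. Introduction and Related Works

The quadratic $H_\infty$ problem has a complete solution [1]–[3]. Riccati equations decide whether a performance level is achievable, and they produce a controller. Underlying this is a fact about information: in the worst case, a controller gains nothing from learning the entire disturbance at the moment it begins. In operator terms this is Arveson's distance formula [4], [5].

Hajar, Ghane and Hassibi [6] asked for a comparable theory with convex costs, motivated by safety envelopes, saturation and sparse actuation. Using Bregman divergences, they obtained a closed-form full-information controller from a Riccati-like identity and a concavity condition. That identity is hard to solve for prescribed costs. Their synthesis therefore fixes two of the state, input and disturbance costs and derives the third, and two of its three variants exclude underactuated plants. The LQR counterpart [7] couples the costs in a similar way.

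For independently prescribed costs one can use min–max model predictive control (MPC), whose scenario tree grows exponentially with the horizon [8]. One can also restrict the policy to be affine [9] or to blend several linear controllers [10]. Approximation guarantees for affine policies are known in special settings, such as two-stage and one-dimensional problems [11], [12]. For general linear plants and convex costs, we know of no tractable controller whose level has been proved to lie within a factor of the optimum that is independent of both the system matrices and the horizon.

This paper supplies one. Its contributions are the following.

- **One controller for all even convex disturbance costs:** For even convex state and input costs of growth order $a$, we give a predictive controller whose level is within $256\,a\,n^{7/2}$ of the optimum. The factor does not depend on the system matrices, the number of inputs, the horizon or the disturbance cost. No smoothness or strict convexity is needed.
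- **A bounded price of causality:** The same factor bounds the gap between the causal and clairvoyant levels. The worst-case gap is at least linear in $n$, already for $a=2$.
- **Infinite horizon:** For time-invariant data, a limit of these controllers has the same guarantee on all horizons at once.
- **Hard constraints:** Symmetric polytopic constraints are handled by an explicit exponential penalty, with logarithmic overshoot. If they must hold exactly, the price of causality is unbounded even for $n=2$.

The law in [6] is exact and needs no online optimization. Ours is approximate and solves a convex program at each step. In return, the costs can be chosen independently.

*Links to online optimization.* Competitive control compares a controller with the offline optimum on each disturbance sequence, with ratios that depend on the plant and the cost curvature [13], [14]. Disturbance-gain bounds for receding-horizon control with limited prediction appear in [15]. Ratios depending only on the dimension are known for convex function chasing, a fully actuated problem whose movement cost is a norm [16]–[18]. We compare worst-case levels, which allows arbitrary linear dynamics. Our use of Lagrange multipliers follows the online primal–dual method [19]. The main new ingredient is a maximal inequality for costates, Lemma 2.

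## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm tr}$ for the sum of the singular values. The vector norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. For a convex function $f$, the subdifferential is $\partial f$ and the Fenchel dual is $f^*(\eta)=\sup_z\{\langle\eta,z\rangle-f(z)\}$. Time indices in sums end at $T$. Throughout,
$$K_n:=256\,n^{7/2}.$$

### B. The Plant and Its Costates

Consider
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad 0\le k\le T, \tag{1}$$
where $x_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^d$, and the matrices are arbitrary. The outcome of step $k$ is $z_k=(x_{k+1},u_k)$.

A *costate sequence born at $\tau$* is any sequence $\xi_\tau,\dots,\xi_{T+1}$ in $\mathbb R^n$ with $\xi_{T+1}=0$. Its *prices* are
$$\eta_k=\mathcal L_k(\xi_k,\xi_{k+1}):=\bigl(\xi_k-A_{k+1}^\top\xi_{k+1},\;-B_k^\top\xi_k\bigr). \tag{2}$$
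Summation by parts shows that every solution of (1) with $x_\tau=0$ satisfies
$$\sum_{k\ge\tau}\langle\eta_k,z_k\rangle=\sum_{k\ge\tau}\langle\xi_k,w_k\rangle. \tag{3}$$

### C. Matrices with Low-Rank Corners

Boyd and Doyle [20] proved that the peak gain of a stable time-invariant system of order $n$ is at most $2n+1$ times its $H_\infty$ norm. We need a weighted, time-varying version.

**Lemma 1.** *Let $G=(G_{k\tau})_{0\le k,\tau\le T}$ be a block matrix whose corners $(G_{k\tau})_{k\ge j\ge\tau}$ have rank at most $n$ for every $j$. Then, for all $\nu_k\ge0$,*
$$\sum_{\tau\le k}\sqrt{\nu_k\nu_\tau}\,\|G_{k\tau}\|_{\rm tr}\le4n\,\|G\|\sum_k\nu_k .$$

The proof, in Appendix A, applies their trace argument after a change of time.

## III. $H_\infty$ Control with Independently Chosen Costs

### A. Problem Setting

The designer specifies stage costs $\ell_k(z_k)$ and disturbance costs $s_k(w_k)$. The matrices and the stage costs are known in advance.

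**Problem 1 (causal).** A policy $u_k=\mathcal F_k(w_0,\dots,w_k)$ *achieves level $\gamma>0$* if, starting from $x_0=0$,
$$\sum_{k}\ell_k(z_k)\le\sum_k s_k(\gamma w_k)\qquad\text{for all }w. \tag{4}$$
Let $\gamma_{\rm c}$ be the infimum of such levels over all policies, linear or not.

**Problem 2 (clairvoyant).** The level $\gamma>0$ is *clairvoyantly achievable* if, for every $\tau$ and every $w_\tau,\dots,w_T$, there are inputs $u_\tau,\dots,u_T$ for which the trajectory from $x_\tau=0$ satisfies
$$\sum_{k\ge\tau}\ell_k(z_k)\le\sum_{k\ge\tau}s_k(\gamma w_k). \tag{5}$$
Let $\gamma_{\rm cl}$ be the infimum of such levels.

The clairvoyant controller knows the whole disturbance, but cannot act before it begins. For positive definite quadratic costs, the classical theory gives $\gamma_{\rm c}=\gamma_{\rm cl}$ [2]–[5].

The costs of [6] correspond to $\ell_k(x,u)=q(x)+r(u)$, and a terminal cost can be placed in $\ell_T$. That paper writes the right side of (4) as $\gamma^2\sum s(w_k)$. The two conventions agree for quadratic $s$, and in general the multiplier can be absorbed into $s$.

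### B. Assumptions

**Assumption 1.** Each $\ell_k:\mathbb R^{n+d}\to[0,\infty]$ is even and convex, $\ell_k(0)=0$, and $\ell_k(x,u)>0$ whenever $u\ne0$.

**Assumption 2.** Each $s_k:\mathbb R^n\to[0,\infty]$ satisfies $s_k(0)=0$ and $s_k(\theta w)\le|\theta|\,s_k(w)$ for $0<|\theta|\le1$.

Every even convex function that vanishes at the origin satisfies Assumption 2.

By causality, (4) also holds with both sums stopped at any earlier time. In particular, a policy that achieves some level keeps the plant at rest until the disturbance begins. Hence $\gamma_{\rm cl}\le\gamma_{\rm c}$.

We say that the stage costs have *growth order $a\ge1$* if they are finite and
$$\ell_k(tz)\le t^a\ell_k(z)\qquad\text{for all }k,\ z\text{ and }t\ge1. \tag{6}$$
This is a quantitative form of the doubling condition $\ell_k(2z)\le C\ell_k(z)$. It covers powers of norms, Huber and elastic-net penalties, and sums and maxima of these.

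For costs that grow faster, the controller will plan with a substitute. Finite-valued functions $f_k$ satisfying Assumption 1 are *surrogates with constant $c\ge0$* if
$$\ell_k^*(\eta)\le c\,f_k(z)\qquad\text{whenever }\eta\in\partial f_k(z). \tag{7}$$
Costs of growth order $a$ are their own surrogates, with $c=a-1$. Indeed, for $\eta\in\partial\ell_k(z)$, letting $t\downarrow1$ in (6) gives $\langle\eta,z\rangle\le a\ell_k(z)$, and $\ell_k^*(\eta)=\langle\eta,z\rangle-\ell_k(z)$.

## IV. Main Results

The controller stores one number $m_k$ for each stage, called its *record*. All records start at zero.

**Ratchet controller.** At time $\tau$, given $x_\tau$ and $w_\tau$, find any minimizer of
$$\begin{aligned}
\text{minimize}\quad&\sum_{k\ge\tau}\max\{f_k(\hat x_{k+1},\hat u_k),\,m_k\}\\
\text{subject to}\quad&\hat x_{\tau+1}=A_\tau x_\tau+B_\tau\hat u_\tau+w_\tau,\\
&\hat x_{k+1}=A_k\hat x_k+B_k\hat u_k\qquad(k>\tau).
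\end{aligned} \tag{8}$$
Apply $u_\tau=\hat u_\tau$. Then, for each $k\ge\tau$, replace $m_k$ by $\max\{f_k(\hat x_{k+1},\hat u_k),m_k\}$.

With the records held at zero, this would be nominal MPC. A minimizer always exists: by Assumption 1, the objective is a finite convex function of $\hat u$ with no nonzero direction of recession.

### A. Main Theorem

**Theorem 1.** *Let Assumption 1 hold. Let $s_k$ be any disturbance costs satisfying Assumption 2, and let $\gamma$ be clairvoyantly achievable for $(\ell_k,s_k)$.*

*(a) If the stage costs have growth order $a$, the ratchet controller with $f_k=\ell_k$ achieves level $aK_n\gamma$:*
$$\sum_k\ell_k(z_k)\le\sum_ks_k(aK_n\gamma\,w_k)\qquad\text{for all }w.$$

*(b) More generally, the ratchet controller with any surrogates $f_k$ of constant $c$ satisfies*
$$\sum_kf_k(z_k)\le\sum_ks_k\bigl((1+c)K_n\gamma\,w_k\bigr)\qquad\text{for all }w.$$

Neither $s_k$ nor $\gamma$ appears in (8). One closed loop therefore satisfies these bounds for all admissible disturbance costs simultaneously.

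**Corollary 1.** *Under Assumptions 1 and 2 and growth order $a$,*
$$\gamma_{\rm cl}\le\gamma_{\rm c}\le256\,a\,n^{7/2}\,\gamma_{\rm cl}.$$

Since the factor does not depend on $T$, the result passes to the infinite-horizon setting of [6]. The proof is in Appendix B.

**Corollary 2.** *Let the plant be time-invariant, and let $\ell(x,u)=q(x)+r(u)$ satisfy Assumption 1 and have growth order $a$. There is a causal time-invariant policy, depending only on $(A,B,q,r)$, with the following property. If $s$ satisfies Assumption 2 and $\gamma$ is clairvoyantly achievable on every horizon, then the policy achieves level $aK_n\gamma$ on every horizon. If also $q$ is positive definite, then $x_k\to0$ whenever $\sum_{k\ge0}s(aK_n\gamma w_k)<\infty$.*

### B. Proof of the Main Theorem

Each solution of (8) comes with its own costate sequence. The clairvoyant bound can be tested against each of these, but adding the resulting inequalities charges stage $k$ up to $k+1$ times. The key lemma reduces this multiplicity to $K_n$.

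**Lemma 2 (maximal inequality for costates).** *Let Assumptions 1 and 2 hold, and let $\gamma$ be clairvoyantly achievable. For each $\tau$, let $\xi^\tau$ be a costate sequence born at $\tau$, with prices $\eta^\tau$. Suppose that $\ell_k^*(\eta_k^\tau)\le M_k$ for all $\tau\le k$. Then, for every $w$,*
$$X:=\sum_k\langle\xi_k^k,w_k\rangle\le K_n\sum_k\bigl[M_k+s_k(\gamma w_k)\bigr]. \tag{9}$$

We first deduce the theorem, and then prove the lemma in parts 2–4.

#### 1) Proof of Theorem 1 from Lemma 2

Part (a) is the case $c=a-1$ of part (b), so we prove (b).

Fix $\tau$. Let $\hat z$ be the plan chosen at time $\tau$, and let $m^-_k$ and $m_k^+$ be the records before and after the update. Put $F_k=\max\{f_k,m_k^-\}$. The objective of (8) is finite and convex, and the constraints are linear. The optimality conditions therefore give multipliers $\xi^\tau$, a costate sequence born at $\tau$, whose prices satisfy $\eta_k^\tau\in\partial F_k(\hat z_k)$.

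Let $\bar z$ be the remainder of the previous plan, with $\bar z=0$ if $\tau=0$. The previous update ensures that $F_k(\bar z_k)=m_k^-$. The difference $\hat z-\bar z$ solves (1) from the zero state at time $\tau$, with the single disturbance $w_\tau$. By the subgradient inequality and (3),
$$\sum_{k\ge\tau}(m_k^+-m_k^-)\le\sum_{k\ge\tau}\langle\eta_k^\tau,\hat z_k-\bar z_k\rangle=\langle\xi_\tau^\tau,w_\tau\rangle .$$
From now on let $m_k$ denote the final records. Summing over $\tau$ gives
$$\sum_kf_k(z_k)\le\sum_km_k\le\sum_k\langle\xi_k^k,w_k\rangle. \tag{10}$$

Every subgradient of $F_k$ at $\hat z_k$ has the form $\theta\eta$, with $\theta\in[0,1]$ and $\eta\in\partial f_k(\hat z_k)$. Since $\ell_k^*(0)=0$, condition (7) gives
$$\ell_k^*(\eta_k^\tau)\le cf_k(\hat z_k)\le c\,m_k .$$
This is the purpose of the records: they bound the prices of every plan, including plans that were later abandoned.

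Apply Lemma 2 with $M_k=cm_k$ and the disturbance $\beta w$, where $\beta=(1+c)K_n$. Together with (10), this gives
$$\beta\sum_km_k\le cK_n\sum_km_k+K_n\sum_ks_k(\beta\gamma w_k).$$
Hence $\sum_k m_k\le\sum_k s_k(\beta\gamma w_k)$, and (b) follows from (10). ∎

#### 2) Replacing the costates by a square-summable family

We turn to Lemma 2. We may assume that the right side of (9) is finite. Increasing $M_k$ by an arbitrarily small amount, we may also assume that
$$\Lambda_k:=M_k+s_k(\gamma w_k)>0 .$$

Let $Y_k\subset\mathbb R^{2n}$ be the convex hull of the points $\pm(\xi_k^\tau,\xi_{k+1}^\tau)$ with $\tau\le k$, and let $N_k$ be its linear span. As $Y_k$ is a symmetric polytope, there is a finite set $\Phi_k$ of linear functionals with
$$Y_k=\{y\in N_k:|\phi(y)|\le1\text{ for all }\phi\in\Phi_k\}.$$
Since $\ell_k^*$ is even and convex and vanishes at zero,
$$\ell_k^*(\mathcal L_ky)\le\alpha M_k\qquad\text{for }y\in\alpha Y_k,\ 0\le\alpha\le1. \tag{11}$$

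Call a costate sequence a *path* if $y_k:=(\xi_k,\xi_{k+1})\in N_k$ at all times from its birth onward. Each $\xi^\tau$ is a path. The tail of a path is a path, and two paths with the same value at some time can be spliced at that time.

Consider finite families of paths $\chi^i$, with birth times $\tau_i$ and pairs $y_k^i=(\chi^i_k,\chi^i_{k+1})$, subject to
$$\sum_{i:\tau_i\le k}\phi(y_k^i)^2\le1\qquad\text{for all }k\text{ and }\phi\in\Phi_k. \tag{12}$$
Choose one that maximizes
$$H:=\sum_kh_k,\qquad h_k:=\Bigl(\sum_{i:\tau_i\le k}\langle\chi_k^i,w_k\rangle^2\Bigr)^{1/2}.$$
To see that a maximizer exists, encode the family by the positive semidefinite matrices $Z_\tau=\sum_{i:\tau_i=\tau}\chi^i(\chi^i)^\top$ on the spaces of paths born at $\tau$. Every such tuple of matrices arises from a finite family. The constraints (12) are linear in $Z$ and define a compact set, and $H$ is continuous and concave in $Z$.

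We claim that
$$X\le8nH. \tag{13}$$

The point $Z=0$ satisfies (12) strictly. Hence there are multipliers $\mu_{k\phi}/2\ge0$, satisfying complementary slackness, for which the optimal $Z$ maximizes the Lagrangian over the whole semidefinite cone. Differentiating along the ray $tZ$ at $t=1$ gives
$$\sum_k\mu_k=H,\qquad\text{where }\mu_k:=\sum_{\phi\in\Phi_k}\mu_{k\phi}.$$
Next, add $\sqrt\epsilon\,\xi$ to the family, where $\xi$ is any path born at $\tau$, and let $\epsilon\downarrow0$. The Lagrangian cannot increase. This forces $\langle\xi_k,w_k\rangle=0$ wherever $h_k=0$, and it gives
$$\sum_{k\ge\tau}o_k^2\le\sum_{k\ge\tau}|\zeta_k|^2,\qquad o_k:=\frac{\langle\xi_k,w_k\rangle}{\sqrt{h_k}},\quad\zeta_k:=\bigl(\sqrt{\mu_{k\phi}}\,\phi(y_k)\bigr)_{\phi\in\Phi_k}. \tag{14}$$
Here $o_k=0$ if $h_k=0$.

We realize (14) by a contractive system of order $n$, using the "lurking isometry" construction of interpolation theory [21]. Minimize $\sum_{j\ge k}(|\zeta_j|^2-o_j^2)$ over the paths born at $k$ with a given initial value $\xi_k$. By (14), the minimum is a positive semidefinite quadratic form on the space of possible initial values. Write it as $|b_k|^2$, with $b_k$ linear in $\xi_k$ and $b_{T+1}=0$. Splicing shows that along every path
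$$o_k^2+|b_k|^2\le|\zeta_k|^2+|b_{k+1}|^2 .$$
So $(\zeta_k,b_{k+1})\mapsto(o_k,b_k)$ is a well-defined linear contraction on the subspace of pairs that arise from paths. Extend it by zero on the orthogonal complement, and call the result $C_k$. Its rank is at most $n$, because $(o_k,b_k)$ is a linear function of $\xi_k$.

Run the recursion $(o_k,b_k)=C_k(\zeta_k,b_{k+1})$ backward from $b_{T+1}=0$, now with arbitrary inputs $\zeta_k$. This defines a contraction
$$o_\tau=\sum_{k\ge\tau}G_{k\tau}^\top\zeta_k ,$$
whose blocks $G_{k\tau}$ are column vectors. The $j$th corner of $G$ factors through $C_j$, so it has rank at most $n$. The formula reproduces $o_\tau$ for every path born at $\tau$.

For the path $\xi^\tau$ we have $y_k\in Y_k$, and so $|\zeta_k|\le\sqrt{\mu_k}$. Lemma 1, with $\nu_k=h_k+\mu_k$, now gives
$$X\le\sum_{\tau\le k}\sqrt{h_\tau\mu_k}\,|G_{k\tau}|\le4n\sum_k(h_k+\mu_k)=8nH .$$
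This proves (13).

#### 3) Testing the clairvoyant bound

Let $I$ index the optimal family. Define $\Xi_k:\mathbb R^I\to\mathbb R^n$ by
$$\Xi_kg=\sum_{i:\tau_i\le k}g(i)\,\chi_k^i .$$
Let $E_k=(\ker\Xi_k)^\perp$, and let $P_k$ be the orthogonal projection onto $E_k$. Then $\dim E_k\le n$, and vectors in $E_k$ are supported on $\{i:\tau_i\le k\}$. Also $\Xi_k^\top w_k=h_ke_k$, where $e_k\in E_k$ is a unit vector if $h_k>0$ and is zero otherwise.

For $g\in E_\tau$, set
$$g_\tau=g,\qquad g_{k+1}=P_{k+1}g_k,\qquad\xi_k=\Xi_kg_k .$$
Since $\Xi_{k+1}g_{k+1}=\Xi_{k+1}g_k$, we have $(\xi_k,\xi_{k+1})=\sum_{i:\tau_i\le k}g_k(i)\,y_k^i$. By (12) and the Cauchy–Schwarz inequality, this pair lies in $|g_k|Y_k$.

Suppose that $|g|=1$, so that $|g_k|\le1$ for all $k$. By (11), the prices of $\xi$ satisfy $\ell_k^*(\eta_k)\le|g_k|M_k$. Present the clairvoyant controller with the disturbance $\theta_kw_k$, $k\ge\tau$, where $\theta_k=\langle e_k,g_k\rangle$. Let $z$ be its response. By (3), Fenchel's inequality, (5) and Assumption 2,
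$$\sum_{k\ge\tau}\theta_k\langle\xi_k,w_k\rangle\le\sum_{k\ge\tau}\bigl[\ell_k^*(\eta_k)+\ell_k(z_k)\bigr]\le\sum_{k\ge\tau}\bigl[|g_k|M_k+|\theta_k|s_k(\gamma w_k)\bigr].$$
Now $\langle\xi_k,w_k\rangle=h_k\theta_k$ and $|\theta_k|\le|g_k|$. We conclude that
$$\sum_{k\ge\tau}h_k\langle e_k,g_k\rangle^2\le\sum_{k\ge\tau}\Lambda_k|g_k|\qquad\text{for every unit }g\in E_\tau. \tag{15}$$

#### 4) From first powers to squares

We show that (15) implies
$$H\le32\,n^{5/2}\sum_k\Lambda_k. \tag{16}$$
Together with (13), this proves (9). If the right side of (15) involved $|g_k|^2$, taking traces would suffice. We construct larger weights for which such a quadratic inequality holds, and then bound their sum.

Write $g_k=J_{k\tau}g$. Given weights $\pi_k$, define symmetric operators on $E_\tau$ by
$$\langle g,D_\tau g\rangle=\sum_{k\ge\tau}h_k\langle e_k,g_k\rangle^2,\qquad\langle g,Q_\tau g\rangle=\sum_{k\ge\tau}\pi_k|g_k|^2 .$$
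With $J=J_{\tau+1,\tau}$, they satisfy
$$D_\tau=h_\tau e_\tau e_\tau^\top+J^\top D_{\tau+1}J,\qquad Q_\tau=\pi_\tau \mathrm{Id}+J^\top Q_{\tau+1}J, \tag{17}$$
and both vanish at time $T+1$. Put $\kappa=16n^{3/2}$. For $\tau=T,\dots,0$ in turn, let $\pi_\tau$ be the least number such that
$$\pi_\tau\ge\kappa\Lambda_\tau\qquad\text{and}\qquad Q_\tau\succeq D_\tau .$$
Let $\Pi=\sum_k\pi_k$.

The operators $R_\tau=Q_\tau-D_\tau$ are positive semidefinite, and $J$ is a contraction. So (17) gives $\operatorname{tr}R_\tau\le n\pi_\tau-h_\tau+\operatorname{tr}R_{\tau+1}$. Summing over $\tau$ yields
$$H\le n\Pi. \tag{18}$$

To bound $\Pi$, consider the lower triangular block matrix
$$\Gamma_{k\tau}=\sqrt{\pi_k\pi_\tau}\,J_{k\tau}Q_\tau^{-1}\qquad(\tau\le k).$$
Its $j$th corner factors through $E_j$, so it has rank at most $n$.

Moreover $\|\Gamma\|\le2$, by the usual proof of Hardy's inequality. Indeed, for an input $(p_k)$, the output is $(\sqrt{\pi_k}\,v_k)$, where $v_{-1}=0$ and $v_k=J_{k,k-1}v_{k-1}+\sqrt{\pi_k}\,Q_k^{-1}p_k$. Convexity of the form $Q_k$ and (17) give
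$$\langle v_k,Q_kv_k\rangle-\langle v_{k-1},Q_{k-1}v_{k-1}\rangle+\pi_{k-1}|v_{k-1}|^2\le2\sqrt{\pi_k}\,\langle v_k,p_k\rangle .$$
Summing, and using $Q_T=\pi_T\mathrm{Id}$, we obtain $|\Gamma p|^2\le2\langle\Gamma p,p\rangle$.

Now suppose that $\pi_\tau>\kappa\Lambda_\tau$. By minimality $Q_\tau-D_\tau$ is singular, so $\operatorname{tr}(Q_\tau^{-1}D_\tau)\ge1$. Let $g^1,g^2,\dots$ be an orthonormal eigenbasis of $Q_\tau$, with eigenvalues $\lambda_1,\lambda_2,\dots$. Apply (15) to each $g^i$, and use $\Lambda_k\le\pi_k/\kappa$:
$$1\le\sum_i\frac{\langle g^i,D_\tau g^i\rangle}{\lambda_i}\le\frac1\kappa\sum_{k\ge\tau}\pi_k\sum_i|J_{k\tau}Q_\tau^{-1}g^i|\le\frac{\sqrt n}\kappa\sum_{k\ge\tau}\pi_k\|J_{k\tau}Q_\tau^{-1}\|_{\rm tr}.$$
The last step uses Cauchy–Schwarz and the fact that the Frobenius norm is at most the trace norm.

Multiply by $\pi_\tau$ and sum over these $\tau$. At all other times $\pi_\tau=\kappa\Lambda_\tau$. By Lemma 1,
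$$\Pi\le\kappa\sum_k\Lambda_k+\frac{\sqrt n}\kappa\sum_{\tau\le k}\sqrt{\pi_k\pi_\tau}\,\|\Gamma_{k\tau}\|_{\rm tr}\le\kappa\sum_k\Lambda_k+\frac{8n^{3/2}}\kappa\,\Pi .$$
The last coefficient is $1/2$, so $\Pi\le32n^{3/2}\sum_k\Lambda_k$. With (18) this gives (16), and Lemma 2 is proved. ∎

## V. Discussion on the Controller Synthesis

### A. What the Designer Computes

The weights and projections of Section IV are used only in the proof. The controller needs only (8), a convex program with $O((n+d)(T+1))$ variables and the banded constraints of nominal MPC. It is a linear program for piecewise-linear costs, and a second-order cone program for quadratic or elastic-net costs. There is no scenario tree and no search over $\gamma$.

### B. What Cannot Be Improved

The equality $\gamma_{\rm c}=\gamma_{\rm cl}$ of the quadratic theory fails in two ways. Corollary 1 can be freed neither of the dimension nor of a growth condition.

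**Theorem 2.**

*(i) For every $n$ there is a time-invariant plant with $n$ states, with input cost $\|u\|_1^2$, a convex terminal cost that is even and homogeneous of degree two, and disturbance cost $\|w\|_\infty^2$, such that*
$$\gamma_{\rm cl}\le14\ \text{ for every }T,\qquad\liminf_{T\to\infty}\gamma_{\rm c}\ge n .$$

*(ii) Consider the double integrator with position $y$, velocity $v$ and scalar disturbance $\omega$,*
$$v_{k+1}=v_k+u_k,\qquad y_{k+1}=y_k+v_{k+1}+\omega_k. \tag{19}$$
*Let the stage cost be $|u_k|$ if $|y_{k+1}|\le1$ and $+\infty$ otherwise. Let the disturbance cost be $\omega_k^2$, with infinite cost for disturbances of the velocity. Then*
$$\gamma_{\rm cl}^2\le\tfrac12,\qquad\gamma_{\rm c}^2\ge\tfrac18\log\tfrac{T+3}2 .$$
*More precisely, suppose a causal policy satisfies $\sum|u_k|\le\gamma^2\sum\omega_k^2$ for all $\omega$. Then some disturbance with $\sum\omega_k^2\le(2\gamma)^{-4}$ drives it to*
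$$y_{T+1}\ge\frac1{8\gamma^2}\log\frac{T+3}2 .$$

The proof is in Appendix C. Part (ii) combines two of the behaviors that motivate [6], a safety envelope and sparse actuation. For such costs, the open-loop test (5) can underestimate the causal level by an arbitrarily large factor.

## VI. Applications

### A. Sparse Actuation under an Unknown Disturbance Model

Take $\ell(x,u)=x^\top Qx+u^\top Ru+\lambda\|u\|_1$, with $Q,R\succeq0$ and $\lambda>0$, on any plant (1). Then $a=2$. The same ratchet controller is within $2K_n$ of the optimal level for each of the following disturbance costs:

- the energy $|w|^2$, or the Huber or $\ell_1$ cost;
- the cost $|w|^2$ on a symmetric box, and $+\infty$ outside it;
- the nonconvex cost $|w|^2$ on vectors with at most $j$ nonzero entries, and $+\infty$ elsewhere.

In the second case, the level in (4) also determines the size of the box of disturbances that is covered.

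### B. Safety Envelopes and Input Limits

The constrained examples of [6] use a quadratic cost with a hard wall. With the wall at $1$, define
$$q(t)=\begin{cases}t^2,&|t|\le1,\\+\infty,&|t|>1,\end{cases}\qquad\qquad\psi(t)=\begin{cases}t^2,&|t|\le1,\\2e^{|t|-1}-1,&|t|>1.\end{cases}$$

**Corollary 3.** *Let $\ell_k(z)=\ell_k^0(z)+\sum_i\epsilon_i\,q(c_i^\top z)$, where the sum is finite, $\epsilon_i>0$, and $\ell^0_k$ satisfies Assumption 1 and has growth order $a$. Let Assumption 2 hold, and let $\gamma$ be clairvoyantly achievable. Put*
$$S=\sum_ks_k\bigl(\max\{2,a\}K_n\gamma\,w_k\bigr).$$
*Then the ratchet controller with $f_k(z)=\ell_k^0(z)+\sum_i\epsilon_i\psi(c_i^\top z)$ satisfies $\sum_kf_k(z_k)\le S$, and*
$$|c_i^\top z_k|\le1+\log(1+S/\epsilon_i)\qquad\text{for all }i,k.$$

*Proof.* We have $q^*(\eta)=\eta^2/4$ for $|\eta|\le2$, and $q^*(\eta)=|\eta|-1$ otherwise. Hence $q^*(\psi'(t))=\psi(t)$ for all $t$. A subgradient of $f_k$ at $z$ has the form $\eta=\eta^0+\sum_i\epsilon_i\psi'(c_i^\top z)c_i$ with $\eta^0\in\partial\ell_k^0(z)$. Therefore
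$$\ell_k^*(\eta)\le(\ell_k^0)^*(\eta^0)+\sum_i\epsilon_i\,q^*\bigl(\psi'(c_i^\top z)\bigr)\le\max\{1,a-1\}\,f_k(z).$$
Theorem 1(b) gives the first claim. The second follows from $\epsilon_i\psi(c_i^\top z_k)\le S$. ∎

The logarithm is of the right order. For (19), put $N=T+1$ and $W=\sum\omega_k^2$. The clairvoyant response in Appendix C has $\sum|u_k|\le W/2$, so $|y_k|\le\min\{1,\sqrt{NW}+NW/2\}$. It follows that $\sum y_k^2\le\frac94N^2W$. Level $1$ is thus clairvoyantly achievable for the cost $|u|+\epsilon q(y)$ with $\epsilon=1/(5N^2)$.

Corollary 3 then gives a controller that meets the actuation budget at a level independent of $T$, and that keeps $|y_k|=O(\log T)$ on disturbances of bounded energy. By Theorem 2(ii), no causal controller with such an actuation level achieves a smaller order.

## VII. Conclusion

For even convex costs of finite growth order, nominal MPC with one record per stage solves the full-information $H_\infty$ problem up to a factor polynomial in the state dimension, without being told the disturbance cost. The same factor bounds the worst-case value of foresight, which can be unbounded under a hard constraint.

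Several questions remain open. For $a=2$, the worst-case price of causality lies between $n/14$ and $512\,n^{7/2}$, and we have not determined its exponent. Our lower bounds concern the clairvoyant benchmark, so the ratchet controller may be much closer to the best causal policy than Theorem 1 guarantees. Measurement feedback is not treated here.

## Appendix

### A. Proof of Lemma 1

Discard the indices with $\nu_k=0$, and pad the blocks with zeros to a common size. Put $V=\sum_k\nu_k$, and divide $[0,V)$ into consecutive intervals $I_k$ of length $\nu_k$. Define
$$\mathsf g(t,t')=\frac{G_{k\tau}}{\sqrt{\nu_k\nu_\tau}}\qquad\text{for }t\in I_k,\ t'\in I_\tau,$$
and let $\mathsf g$ vanish elsewhere. The integral operator with this kernel has norm $\|G\|$ on $L^2$.

Fix a point $\sigma$ in the interior of some $I_j$. The kernel $\mathsf g(\sigma+\alpha,\sigma-\alpha')$, with $\alpha,\alpha'>0$, involves only blocks with $k\ge j\ge\tau$. It therefore defines an operator of rank at most $n$ and norm at most $\|G\|$. Its singular value decomposition reads
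$$\mathsf g(\sigma+\alpha,\sigma-\alpha')=\sum_{i\le n}\lambda_i\,\mathsf u_i(\alpha)\mathsf v_i(\alpha')^\top ,$$
where $\lambda_i\le\|G\|$ and $\mathsf u_i,\mathsf v_i$ are unit vectors in $L^2$. All these functions are step functions, so the identity holds pointwise except at finitely many values of $\alpha$ and $\alpha'$. Setting $\alpha'=\alpha$ and using Cauchy–Schwarz,
$$\int_0^\infty\|\mathsf g(\sigma+\alpha,\sigma-\alpha)\|_{\rm tr}\,d\alpha\le n\|G\| .$$
Integrate over $\sigma\in[0,V)$. Since $dt\,dt'=2\,d\sigma\,d\alpha$,
$$\iint_{t>t'}\|\mathsf g(t,t')\|_{\rm tr}\,dt\,dt'\le2n\|G\|V .$$
The left side is the sum in the lemma with its diagonal terms halved. ∎

### B. Proof of Corollary 2

Let $u_k^{(T)}(w_0,\dots,w_k)$ be the ratchet policy for horizon $T$, with a fixed rule for breaking ties. Fix a nonprincipal ultrafilter on the horizons. Define $u_k$ as the limit of $u_k^{(T)}$ along it when this limit is finite, and as zero otherwise. The resulting policy is causal and depends only on $(A,B,q,r)$.

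Fix $N$ and a disturbance for which $S_N=\sum_{k\le N}s(aK_n\gamma w_k)$ is finite. Apply Theorem 1(a) with $w_k=0$ for $k>N$. This gives $\sum_{k\le N}\ell(z_k^{(T)})\le S_N$ for all $T\ge N$.

The left side is a fixed continuous convex function of $(u_0^{(T)},\dots,u_N^{(T)})$, and by Assumption 1 its sublevel sets are bounded. So the limits are finite and satisfy the same inequality.

To make the policy time-invariant, apply zero input until the first nonzero disturbance, and start its clock there. The inequality is preserved because the data are time-invariant. Finally, if $S_N$ is bounded in $N$, then $q(x_k)\to0$. For a positive definite convex $q$, this implies $x_k\to0$. ∎

### C. Proof of Theorem 2

**Part (i).** Let $\rho_i=1-2^{-i}$ for $1\le i\le n$. Take $A=\operatorname{diag}(1/\rho_i)$ and let $B$ be the identity. The terminal cost is
$$p(x)=\inf\Bigl\{\sum_{j\ge1}\|v_j\|_1^2:\ \sum_{j\ge1}A^{-j}v_j=-x\Bigr\},$$
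where the infimum is over finitely supported sequences of any length. This function is finite, even, convex and homogeneous of degree two. By Cauchy–Schwarz, $|x_i|\le2^{i/2}\sqrt{p(x)}$.

*Clairvoyant bound.* Given a disturbance starting at $\tau$, put
$$b=\sum_{j=0}^{T-\tau}A^{-j}w_{\tau+j},\qquad\omega_j=\|w_{\tau+j}\|_\infty .$$
Suppose $v$ is finitely supported and $\sum_{j\ge0}A^{-j}v_j=-b$. Use $u_{\tau+j}=v_j$ for $j\le T-\tau$. The remaining terms of $v$ are feasible in the definition of $p(x_{T+1})$, so the total cost is at most $\sum_j\|v_j\|_1^2$.

Let the $i$th coordinate of $v_j$ be constant on $2^{i-1}\le j<2^i$ and zero elsewhere. On this window $\rho_i^j\ge1/4$, so the required constant has modulus at most $2^{3-i}|b_i|$. The windows are disjoint, and hence
$$\sum_j\|v_j\|_1^2\le32\sum_i2^{-i}b_i^2\le32\sum_i\Bigl(\sum_j2^{-i/2}\rho_i^j\omega_j\Bigr)^2 .$$
We now use the near-orthogonality of lacunary exponentials, as in [22]. The Gram matrix of the sequences $(2^{-i/2}\rho_i^j)_{j\ge0}$ has entries
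$$\frac{2^{-(i+l)/2}}{1-\rho_i\rho_l}\le2^{-|i-l|/2},$$
so its row sums are less than $6$. The cost is therefore at most $192\sum_j\omega_j^2$, and $\gamma_{\rm cl}\le14$.

*Causal bound.* Against a causal policy of level $\gamma$, choose successively $w_{k,i}=\operatorname{sign}(x_{k,i})$, with $\operatorname{sign}(0)=1$. Then $|x_{k+1,i}|\ge|x_{k,i}|+1-|u_{k,i}|$. Summing over $i$ and $k$, and using (4),
$$n(T+1)\le\sum_k\|u_k\|_1+\|x_{T+1}\|_1\le\gamma(T+1)+n2^{n/2}\gamma\sqrt{T+1}.$$
Letting $T\to\infty$ proves the claim.

**Part (ii).**

*Clairvoyant bound.* For a given disturbance starting at $\tau$, minimizing the cost is a feasible linear program. By duality, its value is the supremum of $\sum\langle\xi_k,w_k\rangle-\sum\ell^*(\eta_k)$ over costate sequences born at $\tau$.

Write $\xi_k=(g_k,g_k')$ in the coordinates $(y,v)$, and put $\varphi_k=g_k+g_k'$. By (2), finiteness of $\ell^*(\eta_k)$ requires $|\varphi_k|\le1$ and $g_k'=\varphi_{k+1}$. In that case
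$$g_k=\varphi_k-\varphi_{k+1},\qquad\ell^*(\eta_k)=|g_k-g_{k+1}| .$$
Let $V=\sum_{k\ge\tau}|g_k-g_{k+1}|$. Since $g_{T+1}=\varphi_{T+1}=0$, summation by parts gives
$$\sum_{k\ge\tau}g_k^2=g_\tau\varphi_\tau+\sum_{k>\tau}\varphi_k(g_k-g_{k-1})\le2V .$$
The dual objective is therefore at most $\sum(g_k\omega_k-g_k^2/2)\le\frac12\sum\omega_k^2$.

*Causal bound.* Suppose a causal policy satisfies $\sum|u_k|\le\gamma^2\sum\omega_k^2$ for all $\omega$. By causality, this holds for every initial segment as well. Take
$$\omega_k=\frac{\epsilon}{T+2-k},\qquad\epsilon=\frac1{4\gamma^2}.$$
Then $\sum\omega_k^2\le\epsilon^2=(2\gamma)^{-4}$, and
$$|v_{k+1}|\le\gamma^2\sum_{j\le k}\omega_j^2\le\frac{\gamma^2\epsilon^2}{T+1-k}\le2\gamma^2\epsilon\,\omega_k=\frac{\omega_k}2 .$$
By (19),
$$y_{T+1}\ge\frac12\sum_k\omega_k\ge\frac1{8\gamma^2}\log\frac{T+3}2 .$$
A policy that achieves level $\gamma$ must also keep $|y_{T+1}|\le1$, which gives the bound on $\gamma_{\rm c}$. ∎
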